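# Rényi entropy rate estimation for non-reversible Markov chains: the exact quasi-polynomial sample complexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Shannon entropy rate of a rapidly mixing Markov chain on $K$ states can be estimated from a sample path of length polynomial in $K$. So can its Rényi entropy rates, if the chain is reversible and has no rare states. We show that without reversibility, every order $\alpha\neq1$, including min-entropy, requires $\exp(\Theta(\log^2K))$ samples. We find the exact constant in the exponent as a function of the order, the pseudo relaxation time, the minimum stationary probability and the accuracy. With $\exp(o(\log^2K))$ samples, no estimator has asymptotically smaller worst-case error than one that ignores the data. The optimal estimator comes from a one-sided confidence bound that is valid for all chains and is optimal, up to polynomial factors and a slack in accuracy, for each chain individually.**

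## I. Introduction

Let $\{X_t\}_{t\ge1}$ be an irreducible aperiodic Markov chain with transition matrix $P$ on an alphabet of at most $K$ letters. Its *Rényi entropy rate* of order $\alpha\in(0,1)\cup(1,\infty)$ and its *min-entropy rate* are

$$H_\alpha(P):=\lim_{n\to\infty}\frac{\log\sum_{x^n}\mathbb P[X^n=x^n]^\alpha}{n(1-\alpha)},\qquad H_\infty(P):=\lim_{n\to\infty}\frac{-\log\max_{x^n}\mathbb P[X^n=x^n]}{n}.\tag{1}$$

Logarithms are natural, and these rates lie in $[0,\log K]$. They govern compression under an exponential cost [2] and guessing [3], and min-entropy is the quantity assessed when a physical random source is validated [4]. We ask how long a sample path must be for them to be estimated.

For independent samples the answer is well understood [5]–[7]. Kamath and Verdú [1] began the finite-sample theory for Markov chains. They gave polynomial bounds for the Shannon entropy rate, with or without reversibility. For $\alpha\ne1$ they showed that a lower bound on the stationary probabilities is also needed. Under that assumption they obtained polynomial bounds for *reversible* chains, and they left the non-reversible case open.

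Han et al. [8] later found the sample complexity $\Theta(K^2/\log K)$ for the Shannon rate of reversible chains over a wide range of relaxation times. Obremski and Skórski [9] proved lower bounds of order $K^2$ for $\alpha=\infty$ and $K^{3/2}$ for $\alpha=2$. Skórski [10] treated finite-memory binary sources whose conditional probabilities are bounded away from zero. In related problems, such as learning the transition matrix [11] or estimating the relaxation time [12], reversibility can be dropped at little cost by using the pseudo spectral gap of [13]. One might expect the same here.

In this paper we show that the situation is different for Rényi entropy rates, and we determine the cost exactly on the exponential scale. Suppose that the pseudo relaxation time is at most a constant $T>1$ and that every state has stationary probability at least $1/K$. A special case of our main result is that the number $n^*$ of samples needed for any fixed additive accuracy satisfies

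$$\lim_{K\to\infty}\frac{\log n^*}{\log^2K}=\frac1{\log\frac T{T-1}}\times\begin{cases}1-\frac1\alpha,&1<\alpha\le\infty,\\[2pt] \frac12\left(\frac1\alpha-1\right),&0<\alpha<1.\end{cases}\tag{2}$$

The general result gives the whole tradeoff between sample size and accuracy. It also identifies the window of orders around $\alpha=1$ in which polynomially many samples suffice. To our knowledge, neither a superpolynomial lower bound nor an upper bound was previously available for this class.

Section II fixes notation. Section III describes the source of the difficulty and introduces a quantity that measures it. Section IV shows that this quantity governs confidence bounds for each chain. Section V gives the minimax result, and Section VI lists some remaining questions. The proofs are in the appendices.

## II. Markov chain preliminaries

Throughout, $\alpha\in(0,1)\cup(1,\infty]$, $K\ge2$, $T>1$ and $0<\pi_*\le1/K$. With $1/\infty=0$ and $x\wedge y=\min\{x,y\}$, we put

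$$\omega:=\left|1-\frac1\alpha\right|,\qquad \alpha_-:=\alpha\wedge1,\qquad\kappa:=\log\frac T{T-1},\qquad L:=\log\frac1{\pi_*}.\tag{3}$$

Note that $\omega\le1/\alpha_-$ and $1/T\le\kappa\le1/(T-1)$.

### A. Mixing

Let $\pi$ be the stationary distribution, $\Pi$ the matrix with all rows equal to $\pi$, and $\|\cdot\|$ the operator norm on $L^2(\pi)$. The *pseudo relaxation time* [1], [13] is given by

$$\frac1{t_{\rm ps}}=\max_{r\ge1}\frac{1-\|P^r-\Pi\|^2}{r}.\tag{4}$$

Let $\mathcal M(K,T,\pi_*)$ be the class of irreducible aperiodic chains on at most $K$ states with $t_{\rm ps}\le T$ and $\min_i\pi_i\ge\pi_*$.

For a chain in this class, some integer $r\le T$ satisfies $\|P^r-\Pi\|^2\le1-r/T\le e^{-\kappa r}$. Hence $\|P^t-\Pi\|^2\le e^{-\kappa(t-r+1)}\le e^{1-\kappa t}$ for all $t$. The stationary chain therefore satisfies, for all sets of states $U,V$,

$$\big|\mathbb P[X_0\in U,X_t\in V]-\pi(U)\pi(V)\big|\le e^{(1-\kappa t)/2}\sqrt{\pi(U)\pi(V)}.\tag{5}$$

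### B. Rényi entropy rates

For a nonnegative square matrix $M$, let $M^{\circ\alpha}$ be its entrywise power and $\rho(M)$ its spectral radius. Put $R_\alpha(M):=\rho(M^{\circ\alpha})^{1/\alpha}$ for finite $\alpha$. Let $R_\infty(M)$ be the largest geometric mean of the entries of $M$ along a loop (a directed cycle). Each $R_\alpha$ is nondecreasing in the entries and homogeneous of degree one. By [14] for finite $\alpha$, and by [1, Thm. 2] for $\alpha=\infty$,

$$H_\alpha(P)=\frac{\log R_\alpha(P)}{1/\alpha-1}.\tag{6}$$

In particular, $K^{-\omega}\le R_\alpha(P)\le K^{\omega}$ and $R_\alpha(P)\ge1/K$. Since $H_\infty\le H_\alpha\le\frac\alpha{\alpha-1}H_\infty$ for $\alpha>1$, we also have $R_\alpha(P)\to R_\infty(P)$ as $\alpha\to\infty$.

Let $W_t(i,j)$ be the $\ell^\alpha$ (quasi-)norm of the list of probabilities of all $t$-step paths from $i$ to $j$. For finite $\alpha$, $W_t(i,j)^\alpha$ is the $(i,j)$ entry of $(P^{\circ\alpha})^t$. For every $\alpha$ we have $W_t(i,i)\le R_\alpha(P)^t$.

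The *sample complexity* $n^*=n^*_\alpha(K,T,\pi_*,\delta,\epsilon)$ is the least $n$ for which some function $\hat H$ of $X_1,\dots,X_n$ satisfies $\mathbb P[|\hat H-H_\alpha(P)|>\delta]\le\epsilon$ for every $P\in\mathcal M(K,T,\pi_*)$ and every initial distribution.

## III. The effect of unobserved transitions

The impossibility result of [1, Thm. 3] hides the Rényi entropy rate in states that are never visited. A lower bound on the stationary probabilities rules this out. It does not rule out a transition of tiny probability between two frequently visited states.

To see how such a transition can matter, take $\alpha=\infty$. Suppose that the chain contains a *chute*: a path of length $t$ in which each step has probability $1/2$. Suppose also that every route from its end back to its start climbs a *ladder* of large sets of states, where each step is very unpredictable. Then the chute belongs to no probable loop, and the min-entropy rate can be of order $\log K$. Now add a transition of probability $2^{-t}$ from the end of the chute to its start. The min-entropy rate drops to $O(1)$, but the change is invisible in a path much shorter than $2^t$.

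Rapid mixing allows a ladder with about $\log K$ rungs, each contributing about $\log K$ nats. This suggests that $t$ can be of order $\log^2K$. Appendix C makes the construction precise, and treats $\alpha<1$ by making the chute wide and the ladder narrow.

We measure this effect by the *transient growth*

$$\Gamma_\alpha(P,\Delta):=\sup_{t\ge0}\max_{i,j}\frac{W_t(i,j)}{\big(R_\alpha(P)e^{\omega\Delta}\big)^t},\qquad\Delta\ge0.\tag{7}$$

It is at least 1 and nonincreasing in $\Delta$. It is finite by the Perron–Frobenius theorem, or by deleting loops when $\alpha=\infty$. The link between transient growth of matrix powers and sensitivity of eigenvalues is classical [15].

If $P$ is reversible, conjugation by $\operatorname{diag}(\pi)^{\alpha/2}$ makes $P^{\circ\alpha}$ symmetric, and so $\Gamma_\alpha(P,0)\le\pi_*^{-1/2}$. This is why the effect does not appear in [1].

## IV. Confidence bounds for an individual chain

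Let $N_{ij}$ be the number of transitions from $i$ to $j$ in $X_1,\dots,X_n$, and let $N_i:=\sum_jN_{ij}$. Given a slack $\nu>0$ and $0<\epsilon<1$, put $\eta:=1\wedge(\omega\nu/3)$ and $\ell:=\log(4K^2/\epsilon)$. Define

$$\bar P_{ij}:=1\wedge\frac{\eta N_{ij}+\ell}{(1-e^{-\eta})N_i},\qquad\bar H:=\frac{\log R_\alpha(\bar P)}{1/\alpha-1},\tag{8}$$

with $\bar P_{ij}=1$ if $N_i=0$. The idea of inflating empirical transition probabilities to get a conservative estimate comes from entropy-source testing [16].

We call a number *safe for $P$* if it is at most $H_\alpha(P)$ when $\alpha>1$, or at least $H_\alpha(P)$ when $\alpha<1$. Let

$$n_0:=\frac{120\,T(L+2)\,\ell K}{\pi_*\eta^2}\left(\frac{K^2}{\alpha_-\eta}\right)^{1/\alpha_-}.\tag{9}$$

For fixed $\alpha$, this is polynomial in $K$, $T$, $1/\pi_*$, $1/\nu$ and $\log(1/\epsilon)$. Theorem 1 is proved in Appendix A.

**Theorem 1.** *For every chain on a known alphabet of size at most $K$, every initial distribution and every $n$, the statistic $\bar H$ is safe with probability at least $1-\epsilon$. Moreover, let $P\in\mathcal M(K,T,\pi_*)$ and $0\le\Delta\le\log K$.*

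*(a) If $n\ge n_0\,\Gamma_\alpha(P,\Delta)$, then with probability at least $1-\epsilon$, every state is visited, $\bar H$ is safe, and $|\bar H-H_\alpha(P)|\le\Delta+\nu$.*

*(b) If $n\le\Gamma_\alpha(P,\Delta+\nu)/n_0$, then there is a chain $P'\in\mathcal M(K,T,\pi_*)$ with the same stationary distribution such that*

$$R_\alpha(P')>R_\alpha(P)e^{\omega\Delta},\quad\text{and hence}\quad|H_\alpha(P')-H_\alpha(P)|>\Delta,\tag{10}$$

*while the laws of $X^n$ under $P$ and $P'$, from any common initial distribution, are within $1/4$ in total variation.*

*Remark 1.* Take any statistic that is safe with probability $1-\epsilon$ throughout the class. In case (b), it lies within $\Delta$ of $H_\alpha(P)$ with probability at most $\epsilon+1/4$ under $P$. So for each $P$, the number of samples needed to certify its rate within $\Delta$ is $\Gamma_\alpha(P,\Delta)$, up to the factor $n_0$ and the slack $\nu$. The statistic $\bar H$ attains this without knowing $T$, $\pi_*$ or $\Delta$.

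## V. Minimax Rényi entropy rate estimation

It remains to find the largest transient growth that rapid mixing allows. For $u\ge0$ and $0\le h\le1$, define

$$\big(c(u,h),\,g(u,h)\big):=\begin{cases}\big(((u\wedge1)-h)_+,\ h\big),&\alpha>1,\\ \big(h,\ ((u\wedge1)-h)_+\big),&\alpha<1.\end{cases}\tag{11}$$

Suppose that the chain has rate $h\log K$ and moves inside a set of $K^u$ states. Then, in units of $\omega\log K$, the number $c$ bounds the cost of a step up a ladder and $g$ bounds the gain of a step down a chute.

Let $\chi_D(g):=1-D/g$ if $g>D$, and $\chi_D(g):=0$ otherwise. For $\beta\ge1$ and $D\ge0$, put

$$E_\alpha(\beta,D):=\sup_{0\le h\le1}\int_0^\beta c(u,h)\,\chi_D\big(g(u,h)\big)\,du.\tag{12}$$

This depends on $\alpha$ only through the sign of $\alpha-1$, and it is positive exactly when $D<1$. As a function of $D$, it is a finite supremum of continuous, convex, nonincreasing functions, so it is continuous on $[0,\infty)$. At $D=0$,

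$$E_\alpha(\beta,0)=\begin{cases}\beta-\frac12,&\alpha>1,\\ \beta^2/4,&\alpha<1,\ \beta\le2,\\ \beta-1,&\alpha<1,\ \beta\ge2.\end{cases}\tag{13}$$

The following bound is non-asymptotic. It is proved in Appendix B.

**Theorem 2.** *Let $\pi_*=K^{-\beta}$ and $P\in\mathcal M(K,T,\pi_*)$. For all $D\ge0$, $\nu>0$ and integers $B\ge1$,*

$$\log\Gamma_\alpha(P,D\log K+\nu)\le\frac{2\omega}\kappa\left[\Big(E_\alpha(\beta,D)+\frac\beta B\Big)\log^2K+4B\log K\right]+10B\log n_0.\tag{14}$$

In Appendix C we construct chains that attain the leading term of (14), and deduce our main result.

**Theorem 3.** *Fix $\beta\ge1$, $0\le D<1$ and $0<\epsilon\le1/3$, and let $K\to\infty$. The parameters $\alpha,T,\delta$ may be fixed, or may vary with $K$ subject to the following conditions:*

1. *$\alpha$ stays on one side of $1$ and is bounded away from $0$;*
2. *$T$ is bounded away from $1$, $T=K^{o(1)}$, and $\omega T\log K\to\infty$;*
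3. *$\delta\ge K^{-O(1)}$ and $2\delta/\log K\to D$.*

*Then*

$$\log n^*_\alpha(K,T,K^{-\beta},\delta,\epsilon)=\big(2E_\alpha(\beta,D)+o(1)\big)\,\frac{|1-1/\alpha|\,\log^2K}{\log\frac T{T-1}}.\tag{15}$$

*The upper bound is attained by $\bar H+\delta$ if $\alpha>1$ and by $\bar H-\delta$ if $\alpha<1$, with $\nu=\delta/\log K$. The lower bound holds even if the chain is stationary and its stationary distribution is known.*

A fixed $\delta$ corresponds to $D=0$, so (2) follows from (13) and (15).

*Remark 2.* The constant estimate $\frac12\log K$ has error at most $\frac12\log K$. Since $E_\alpha(\beta,D)>0$ for all $D<1$, no estimator improves on this by a constant factor when $\log n=o(\omega T\log^2K)$. With so few samples, a source of nearly maximal min-entropy rate can be indistinguishable from one whose rate is a negligible fraction of $\log K$. At the other end, constant accuracy and inverse-polynomial accuracy have the same exponent.

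*Remark 3.* Suppose that $\omega T\log K$ stays bounded, that $\omega\ge K^{-O(1)}$, and that the other conditions hold. Then Theorems 1 and 2 with $B=1$ give $n^*=K^{O(1)}$. If instead $\omega T\log K\to\infty$, then (15) is superpolynomial. So the window of polynomial sample complexity around Shannon entropy has width of order $1/(T\log K)$.

*Remark 4.* For $\alpha>1$ and $\beta=1$, the chains in the lower bound are doubly stochastic. For every fixed $\alpha\ne1$, a variant of the construction gives a lower bound of $\exp(\Omega(\log^2K))$ for chains whose total variation mixing time $t_{\rm mix}(1/4)$ is a single step. Both claims are checked at the end of Appendix C.

## VI. Discussion

The polynomial guarantees of [1] for Rényi entropy rates cannot be extended to non-reversible chains, whatever the estimator. What remains possible is the bound (8), which is always valid and becomes accurate after polynomially many samples on chains of polynomial transient growth.

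Three questions remain. 1) Theorem 2 holds for all $T$, but we have matched it only for $T=K^{o(1)}$. The exponent when $T$ is a power of $K$ is open. 2) We have not optimized $n_0$, nor determined the lower-order terms in (15). 3) Higher-order sources over a fixed alphabet have few transitions out of each state, and their exact exponent is not determined by our results.

## Appendix A: Proof of Theorem 1

For real $s$, conditioning on one step at a time and using $1+(e^s-1)P_{ij}\le\exp((e^s-1)P_{ij})$ gives

$$\mathbb E\exp\big(sN_{ij}-(e^s-1)P_{ij}N_i\big)\le1.$$

Apply Markov's inequality with $s=\pm\eta$. With probability at least $1-2K^2e^{-\ell}=1-\epsilon/2$, all $i,j$ satisfy

$$(1-e^{-\eta})P_{ij}N_i-\ell\le\eta N_{ij}\le(e^\eta-1)P_{ij}N_i+\ell.$$

Since $1-e^{-\eta}\ge\eta/2$, on this event

$$P_{ij}\le\bar P_{ij}\le e^\eta P_{ij}+\frac{4\ell}{\eta N_i}.\tag{16}$$

The first inequality and the monotonicity of $R_\alpha$ show that $\bar H$ is safe.

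For the rest of the proof, let $\lambda:=R_\alpha(P)e^{\omega\Delta}$, so that $1/K\le\lambda\le K^{2\omega}$.

### A. Part (a)

Write $\Gamma=\Gamma_\alpha(P,\Delta)$ and put

$$\tau:=\frac1{K\Gamma}\Big(\frac{\alpha_-\eta}{K^2}\Big)^{1/\alpha_-},\qquad m_0:=\frac{8\ell}{\eta^2\tau},\qquad t_0:=\Big\lceil\frac{2(L+2)}\kappa\Big\rceil\le3T(L+2).$$

The hypothesis implies $n\ge5m_0t_0/\pi_*$, and so $\lfloor(n-2)/t_0\rfloor\ge4m_0/\pi_*$. Applying (5) to singletons gives $P^{t_0}(x,i)\ge(1-e^{-3/2})\pi_i\ge\pi_*/2$ for all $x,i$. By looking only at the times $1+t_0,1+2t_0,\dots$, we see that $N_i$ stochastically dominates a binomial variable of mean at least $2m_0$. The Chernoff bound gives $\mathbb P[N_i<m_0]\le e^{-m_0/4}\le\epsilon/(2K)$.

Thus, with probability at least $1-\epsilon$, (16) holds and every $N_i\ge m_0$. On this event,

$$\bar P_{ij}\le e^\eta P_{ij}+\frac{\eta\tau}2\le e^{2\eta}M_{ij},\qquad\text{where }M_{ij}:=\max\{P_{ij},\tau\}.$$

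We claim that $R_\alpha(M)\le e^\eta\lambda$. This gives $R_\alpha(P)\le R_\alpha(\bar P)\le e^{3\eta}\lambda\le R_\alpha(P)e^{\omega(\Delta+\nu)}$, which proves (a).

Suppose first that $\alpha$ is finite. Let $A=P^{\circ\alpha}$. Let $\mu\ge R_\alpha(M)^\alpha$ be the Perron root of $A+\tau^\alpha\mathbf 1\mathbf 1^{\mathsf T}$, and let $w$ be its positive eigenvector with $\mathbf 1^{\mathsf T}w=1$. If $\mu>\lambda^\alpha$, then $w=\tau^\alpha\sum_{t\ge0}\mu^{-t-1}A^t\mathbf 1$. Summing the coordinates and using (7) gives $1\le K^2(\Gamma\tau)^\alpha/(\mu-\lambda^\alpha)$. So in all cases

$$\mu\le\lambda^\alpha+K^2(\Gamma\tau)^\alpha\le\lambda^\alpha(1+\alpha\eta)\le(e^\eta\lambda)^\alpha,$$

where the second inequality uses the definition of $\tau$ and $\lambda\ge1/K$.

Now let $\alpha=\infty$. A loop on which $M$ agrees with $P$ has geometric mean at most $\lambda$. Any other loop splits into pieces, each made of $t\ge0$ entries of $P$ followed by one entry $\tau$. The product over such a piece is at most $\Gamma\lambda^t\tau\le\lambda^{t+1}$. Hence $R_\infty(M)\le\lambda$.

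### B. Part (b)

Now let $\tau:=\eta/(4n)$ and

$$P':=(1-\tau)P+\tau\Pi.\tag{17}$$

This chain has stationary distribution $\pi$, and $(P')^r-\Pi=(1-\tau)^r(P^r-\Pi)$, so it belongs to the class. The two chains can be coupled to agree for $n$ steps except with probability $n\tau\le1/4$.

Since $\Gamma_\alpha(P,\Delta+\nu)\ge nn_0$, there are $t,i,j$ with $W_t(i,j)\ge\frac12nn_0(\lambda e^{\omega\nu})^t$. Close each $t$-step path from $i$ to $j$ with the transition $j\to i$, for which $P'_{ji}\ge\tau\pi_*$. As $1-\tau\ge e^{-\eta}\ge e^{-\omega\nu}$, we get

$$R_\alpha(P')^{t+1}\ge(1-\tau)^tW_t(i,j)\,\tau\pi_*\ge\frac{\eta\pi_*n_0}8\lambda^t>K^{2\omega}\lambda^t\ge\lambda^{t+1}.$$

This is (10). ∎

## Appendix B: Proof of Theorem 2

It suffices to treat finite $\alpha$, because each ratio in (7) and the right side of (14) converge as $\alpha\to\infty$ to their values at $\alpha=\infty$.

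Let $A=P^{\circ\alpha}$ and $h=H_\alpha(P)/\log K$. Let $\rho=\rho(A)=K^{(1-\alpha)h}$, and let $v>0$ satisfy $Av=\rho v$. Note that $|1-\alpha|=\alpha\omega$. We divide the range of $v$ into bands. We first bound the width of each band by growing level sets, as in spectral bounds on the diameter of a graph [17]. We then bound what a path can gain while crossing a band.

### A. Counting paths

Consider at most $N=K^{s(u\wedge1)}$ paths with probabilities $p_1,p_2,\dots$ and total probability $p\le1$. Then $\sum_ip_i^\alpha$ lies between $p^\alpha$ and $p^\alpha N^{1-\alpha}$. In both cases of (11), it follows that

$$p^\alpha K^{-\alpha\omega s\,c(u,h)}\le\rho^{-s}\sum_ip_i^\alpha\le K^{\alpha\omega s\,g(u,h)}.\tag{18}$$

### B. The bands

For $0\le k\le B$, put $u_k=k\beta/B$, $c_k=c(u_k,h)$, $g_k=g(u_k,h)$ and $\mu_k=\frac12K^{u_k-\beta}$. Choose quantiles $q_k^\pm$ of $v$ such that

$$\pi(v>q_k^+)\le\mu_k\le\pi(v\ge q_k^+),\qquad\pi(v<q_k^-)\le\mu_k\le\pi(v\le q_k^-).$$

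Since $\mu_B=1/2$, we can take $q_B^+=q_B^-$ to be a common median. Since $\mu_0=\pi_*/2$ and the $\mu_k$ are strictly increasing,

$$\max v=q_0^+\ge\dots\ge q_B^+=q_B^-\ge\dots\ge q_0^-=\min v.$$

The sets $U_k^+=\{v>q_k^+\}$ and $U_k^-=\{v<q_k^-\}$ each have at most $K^{u_k\wedge1}$ states, and they are empty for $k=0$. For $1\le k\le B$, let

$$G_k^+=\log\frac{q_{k-1}^+}{q_k^+},\qquad G_k^-=\log\frac{q_k^-}{q_{k-1}^-}.$$

With $m=\lceil(L/B+4)/\kappa\rceil$ and $J=\log(4m/\pi_*)+\omega\log K$, we claim that

$$G_k^\pm\le\alpha\,(\omega mc_k\log K+J).\tag{19}$$

*Upper bands.* We may assume $G_k^+>0$. Then $V:=\{v\ge q_{k-1}^+\}$ is contained in $U:=U_k^+$. Also $\pi(U)\le1/2$ and $\pi(U)/\pi(V)\le e^{L/B}$. By (5), the stationary chain satisfies

$$\mathbb P[X_0\in U,X_m\in V]\le\big(\tfrac12+e^{-3/2}\big)\pi(V)\le\tfrac34\pi(V).\tag{20}$$

Hence $\mathbb P[X_0\notin U,X_m\in V]\ge\pi_*/4$. Split this event according to the last time spent outside $U$, and use stationarity. We obtain $x\notin U$ and $1\le s\le m$ such that

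$$\mathbb P[X_1,\dots,X_s\in U,\ X_s\in V\mid X_0=x]\ge\frac{\pi_*}{4m}.$$

This event consists of at most $|U|^s$ paths. By (18),

$$q_k^+\ge v_x=\rho^{-s}(A^sv)_x\ge\Big(\frac{\pi_*}{4m}\Big)^\alpha K^{-\alpha\omega mc_k}\,q_{k-1}^+,$$

which gives (19).

*Lower bands.* We may assume $G_k^->0$, so that $V:=\{v\le q_{k-1}^-\}\subseteq U:=U_k^-$. The calculation in (20) now gives $\mathbb P[X_0\in V,X_m\notin U]\ge\pi(V)/4$. Split according to the time and place of the first exit from $U$. We obtain $x\in V$, $y\notin U$ and $0\le s<m$ such that

$$\mathbb P[X_1,\dots,X_s\in U,\ X_{s+1}=y\mid X_0=x]\ge\frac1{4mK}\ge\frac{\pi_*}{4m}.$$

Again there are at most $|U|^s$ paths, so

$$q_{k-1}^-\ge v_x=\rho^{-s-1}(A^{s+1}v)_x\ge\rho^{-1}\Big(\frac{\pi_*}{4m}\Big)^\alpha K^{-\alpha\omega mc_k}\,q_k^-.$$

Since $\rho\le K^{\alpha\omega}$, this completes the proof of (19).

### C. Cutting a path into pieces

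Give a transition $x\to y$ the weight $A_{xy}/(\rho K^{\alpha\omega D}e^{\alpha\omega\nu})$, and give a path the product of the weights of its transitions. Then $\Gamma_\alpha(P,D\log K+\nu)^\alpha$ is at most the total weight of all finite paths.

View a path as a sequence of states. For $k=1,\dots,B$ in turn, remove its longest initial piece lying in $U_k^+$. From what is left, for $k=1,\dots,B$ in turn, remove the longest final piece lying in $U_k^-$. Together with the remaining middle piece, this gives $2B+1$ possibly empty pieces. They are joined by at most $2B$ transitions, each of weight at most $1/\rho\le K^{\alpha\omega}$.

A nonempty piece of type $(k,+)$ starts outside $U_{k-1}^+$ and ends in $U_k^+$. One of type $(k,-)$ starts in $U_k^-$ and ends outside $U_{k-1}^-$. In either case its first state $x$ and last state $y$ satisfy $v_x/v_y\le e^{G_k^\pm}$. A nonempty middle piece starts outside $U_B^+$ and ends outside $U_B^-$, so for it $v_x/v_y\le1$.

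The eigenvector equation gives $\rho^{-s}(A^s)_{xy}\le v_x/v_y$. Combine this with the upper bound in (18). The pieces of type $(k,\pm)$ with $s$ transitions and given endpoints have total weight at most

$$\min\big\{e^{G_k^\pm},K^{\alpha\omega sg_k}\big\}\,K^{-\alpha\omega Ds}e^{-\alpha\omega\nu s}\le e^{G_k^\pm\chi_D(g_k)}\,e^{-\alpha\omega\nu s}.\tag{21}$$

Here we used $\min\{a,b\}\le a^\chi b^{1-\chi}$ and $(1-\chi_D(g))g\le D$. For middle pieces the corresponding bound is $e^{-\alpha\omega\nu s}$.

Sum over $s$ and the endpoints, allowing for empty pieces. Since a path is determined by its pieces,

$$\Gamma_\alpha(P,D\log K+\nu)^\alpha\le Z^{2B+1}\exp\Big(\sum_{k=1}^B(G_k^++G_k^-)\chi_D(g_k)\Big),\qquad Z:=K^{2+\alpha\omega}\Big(2+\frac1{\alpha\omega\nu}\Big).\tag{22}$$

The function $f(u)=c(u,h)\chi_D(g(u,h))$ is nondecreasing and takes values in $[0,1]$. Therefore $\frac\beta B\sum_{k=1}^Bf(u_k)\le E_\alpha(\beta,D)+\frac\beta B$. As $L=\beta\log K$, this gives

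$$m\sum_{k=1}^Bf(u_k)\le\frac1\kappa\Big[\Big(E_\alpha(\beta,D)+\frac\beta B\Big)\log K+4B\Big]+B.$$

Insert this and (19) in (22). We obtain the first term of (14), with remainder

$$2B(J+\omega\log K)+(2B+1)\frac{\log Z}{\alpha}.$$

From (9), $4m\le10T(L+2)$ and $\omega\le1/\alpha_-$, we have $J+\omega\log K\le\log n_0$. From $\alpha\omega\nu\ge\alpha_-\eta$ and $K\ge2$, we have

$$\frac{\log Z}\alpha\le\frac1{\alpha_-}\log\frac{3K^3}{\alpha_-\eta}\le\frac52\log n_0.$$

So the remainder is at most $10B\log n_0$. ∎

## Appendix C: Proof of Theorem 3

Put $\Lambda:=\omega\kappa^{-1}\log^2K$ and $\nu=\delta/\log K$. The hypotheses imply that $\kappa$ and $\omega$ are bounded, that $\kappa=\Theta(1/T)$, and that

$$\log n_0=O(\log K)=o(\Lambda).\tag{23}$$

### A. The upper bound

Apply Theorem 1(a) with $\Delta=2\delta-\nu$. If $n\ge n_0\Gamma_\alpha(P,2\delta-\nu)$, then with probability at least $1-\epsilon$, $\bar H$ is safe and within $2\delta$ of $H_\alpha(P)$. The shifted estimate then has error at most $\delta$. If the alphabet is unknown, we use the visited states, which on this event are all the states.

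Now apply Theorem 2 with $D_K=(2\delta-2\nu)/\log K$, which tends to $D$. By (23) and the continuity of $E_\alpha$,

$$\limsup_{K\to\infty}\frac{\log n^*}\Lambda\le2E_\alpha(\beta,D)+\frac{2\beta}B.$$

Let $B\to\infty$.

### B. Reduction of the lower bound

**Lemma 1.** *Under conditions 1 and 2 of Theorem 3, for every fixed $0<D<1$,*

$$\liminf_{K\to\infty}\frac1\Lambda\sup_{P\in\mathcal M(K,T,K^{-\beta})}\log\Gamma_\alpha(P,D\log K)\ge2E_\alpha(\beta,D).$$

Given the lemma, we use Le Cam's two-point argument. Fix $D'\in(D,1)$, so that $2\delta+\nu\le D'\log K$ for large $K$. Take any $P$ in the class and any $n\le\Gamma_\alpha(P,D'\log K)/n_0$. Theorem 1(b) with $\Delta=2\delta$ gives two stationary chains with the same stationary distribution whose rates differ by more than $2\delta$ and whose path laws are within $1/4$ in total variation.

For any estimator, the two events of success are disjoint. Their probabilities under the respective chains therefore sum to at most $5/4<2(1-\epsilon)$. By the lemma and (23), $\liminf\Lambda^{-1}\log n^*\ge2E_\alpha(\beta,D')$. Letting $D'\downarrow D$ proves (15).

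It remains to prove Lemma 1.

### C. The construction

Fix $\xi>0$. For a *position* $x\in[-\beta,\beta]$ and a given $h$, write

$$z(x)=(\beta-|x|)\wedge1,\qquad c(x)=c(\beta-|x|,h),\qquad g(x)=g(\beta-|x|,h).$$

The integrand in (12) is nondecreasing in $u$, and $E_\alpha(\beta,D)>0$. We can therefore fix $h$ and $\bar x\in(0,\beta)$ such that $c>0$ and $g>D$ on $[-\bar x,\bar x]$, and

$$I:=\int_0^{\bar x}c(x)\Big(1-\frac D{g(x)}\Big)dx\ge E_\alpha(\beta,D)-\xi.\tag{24}$$

On this interval $z>h>0$, and $c,g$ are even, 1-Lipschitz and at most 1. Let $C$ be an integer with $C\min c\ge1$, the minimum being over the interval. Implied constants below may depend on these choices, and $K$ is taken large. Put

$$r=e^{(1+\xi)\kappa},\qquad\theta=\frac{\log r}{\log K}.$$

Then $r=O(1)$, $\theta=o(\kappa)$ and $\theta=K^{-o(1)}$.

We first build a chain on $O(1/\theta)$ *nodes*. Each node $a$ has a position $x_a$, a weight $w_a$ and an integer width $s_a$. At the end, node $a$ will be replaced by $s_a$ states.

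*Ladder nodes.* There is one at each position $k\theta\in[-\bar x,\bar x]$, $k\in\mathbb Z$. Its weight is $\lfloor\theta^2K^{\beta}r^{-|k|}\rfloor$. These weights exceed $K^{h/2}$, so neighbouring weights have ratio $r(1+o(\theta^2))$.

*Chute nodes.* Define

$$y_1=C\theta,\qquad y_{i+1}=y_i+\theta\,\frac{g(y_i)}{c(y_i)},\tag{25}$$

and keep the terms $y_1,\dots,y_M$ that precede the first one exceeding $\bar x-(C+2)\theta$. The spacings are $\Theta(\theta)$, so $M=\Theta(1/\theta)$ and $y_M=\bar x-O(\theta)$. Place a chute node at each position $\pm y_i$. Its *partner* is the ladder node at $\pm(\lceil y_i/\theta\rceil+C)\theta$. Each ladder node is the partner of $O(1)$ chute nodes. The weight of a chute node is equal to its width.

*Widths.* These are as follows.

| | ladder node at $x$ | chute node at $x$ |
|---|---|---|
| $\alpha>1$ | $\lfloor\theta^2K^{z(x)}\rfloor$ | $1$ |
| $\alpha<1$ | $1$ | $\lfloor\theta^4K^{z(x)}\rfloor$ |

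In both cases, the weight of a chute node is $O(\theta^2)$ times that of its partner. Since there are $O(1/\theta)$ nodes, we also have

$$1\le s_a\le w_a,\qquad\sum_as_a\le K,\qquad\sum_aw_a\le K^\beta.\tag{26}$$

*Flows.* Let $F(a,b)$ be the sum of the following four flows from $a$ to $b$.

- (F1) Each ladder node $a$ sends $w_a\wedge w_b$ to the next higher ladder node $b$, if there is one.
- (F2) Each chute node $a$ sends $r^{-1/2}(w_a\wedge w_b)$ to the next lower chute node $b$, if there is one.
- (F3) A chute node at a positive position receives from its partner the amount that brings its inflow up to its weight. A chute node at a negative position sends to its partner the amount that brings its outflow up to its weight.
- (F4) Let $d^+_a$ be $w_a$ minus the outflow of $a$ under (F1)–(F3), and let $d^-_a$ be $w_a$ minus its inflow. These have a common sum $d$. Each $a$ sends $d_a^+d_b^-/d$ to each $b$.

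We check that (F4) is nonnegative. By construction, $d_a^+=0$ if $x_a<0$. If $x_a\ge0$, the outflow of $a$ under (F1)–(F3) is at most $r^{-1/2}w_a$ for a chute node, and at most $(r^{-1}+O(\theta^2))w_a$ for a ladder node. Since $\theta=o(\kappa)$, we get $d_a^+>0$. In the same way, $d_b^-=0$ if $x_b>0$ and $d_b^->0$ otherwise. So (F4) is nonnegative, and it runs only from nonnegative to nonpositive positions.

Every node now has inflow and outflow equal to its weight. Thus $S_{ab}=F(a,b)/w_a$ is stochastic, with stationary distribution proportional to $w$. Replace each node $a$ by $s_a$ states. Let $P$ move from each state of $a$ to each state of $b$ with probability $S_{ab}/s_b$. By (26), $P$ has at most $K$ states, each with stationary probability at least $K^{-\beta}$.

### D. Mixing

The operator $P$ averages a function over each node and then applies $S$. So $\|P-\Pi\|$ equals the corresponding norm for $S$, which is the second singular value of the matrix $F(a,b)/\sqrt{w_aw_b}$. This matrix has three parts.

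- The part from (F1) and (F2) has at most one nonzero entry in each row and column, of size at most $r^{-1/2}+o(\theta)$.
- The part from (F3) has $O(1)$ nonzero entries in each row and column, each of size $O(\theta)$.
- The part from (F4) has rank one.

The second singular value is at most the norm of the sum of the first two parts. Since $e^{-\kappa/2}-r^{-1/2}=\Theta(\kappa)$ and $\theta=o(\kappa)$,

$$\|P-\Pi\|\le r^{-1/2}+O(\theta)\le e^{-\kappa/2}=\sqrt{1-1/T}.$$

Hence $P$ is irreducible and aperiodic, and $t_{\rm ps}\le T$ by (4). Thus $P\in\mathcal M(K,T,K^{-\beta})$.

### E. The Rényi entropy rate

Define $e_b$ by $s_b^{1/\alpha-1}=K^{(1/\alpha-1)h+\omega e_b}$. This number depends on $\alpha$ only through the sign of $\alpha-1$. From the table of widths, in both cases,

$$e_b=\begin{cases}-c(x_b)+o(1),&b\text{ a ladder node},\\ g(x_b)+o(1),&b\text{ a chute node},\end{cases}\tag{27}$$

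uniformly in $b$. Let $\Phi(x)=\theta^{-1}\int_0^xc$, an increasing function. We claim that

$$e_b+\Phi(x_b)-\Phi(x_a)\le o(1)\qquad\text{whenever }S_{ab}>0,\tag{28}$$

uniformly in $a,b$. There are three cases.

- If $b$ is a ladder node, then $x_b\le x_a+\theta$. So $\Phi(x_b)-\Phi(x_a)\le c(x_b)+O(\theta)$.
- If $a\to b$ is an (F2) edge with both ends on the same side of 0, then (25) gives $\Phi(x_a)-\Phi(x_b)=g(x_b)+O(\theta)$.
- Any other edge into a chute node is the middle (F2) edge, an (F3) edge or an (F4) edge. Each has $x_a-x_b\ge C\theta$, so $\Phi(x_a)-\Phi(x_b)\ge1\ge g(x_b)$.

With (27), this proves (28).

For finite $\alpha$, let $V$ be the positive vector equal to $V_a=K^{\alpha\omega\Phi(x_a)}$ on the states of node $a$. At any state of $a$, the value of $P^{\circ\alpha}V$ is

$$\sum_bS_{ab}^\alpha s_b^{1-\alpha}V_b\le K^{(1-\alpha)h+\alpha\omega\,o(1)}\,V_a\sum_bS_{ab}^\alpha.$$

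There are $K^{o(1)}$ nodes, so $\sum_bS_{ab}^\alpha\le K^{\alpha\omega\,o(1)}$. The spectral radius of a nonnegative matrix is at most its largest coordinatewise growth factor on a positive vector. Therefore

$$R_\alpha(P)\le K^{(1/\alpha-1)h+\omega\,o(1)}.\tag{29}$$

The $o(1)$ term is uniform over all orders on the given side of 1. Letting $\alpha\to\infty$ shows that (29) also holds for $\alpha=\infty$.

### F. Transient growth along the chute

List the chute nodes in decreasing order of position as $b_0,\dots,b_t$, where $t=2M-1=O(1/\theta)$. Their weights lie in $[1,K]$, and are first nondecreasing and then nonincreasing. Thus

$$\prod_{k=1}^tS_{b_{k-1}b_k}\ge r^{-t/2}\prod_{k=1}^t\Big(1\wedge\frac{w_{b_k}}{w_{b_{k-1}}}\Big)\ge K^{-\theta t/2-1}=K^{-O(1)}.$$

Fix a state $i$ of $b_0$ and a state $j$ of $b_t$. There are $\prod_{k=1}^{t-1}s_{b_k}$ paths from $i$ to $j$ along the chute, each of probability $\prod_{k=1}^t(S_{b_{k-1}b_k}/s_{b_k})$. Hence

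$$W_t(i,j)\ge K^{-O(1)}\prod_{k=1}^{t-1}s_{b_k}^{1/\alpha-1}.$$

Divide by $(R_\alpha(P)K^{\omega D})^t$, and use (27), (29) and $\omega=O(1)$. This gives

$$\frac{\log\Gamma_\alpha(P,D\log K)}{\log K}\ge2\omega\sum_{i=1}^{M-1}\big(g(y_i)-D-o(1)\big)-O(1).$$

By (25),

$$g(y_i)-D=\frac{y_{i+1}-y_i}\theta\,c(y_i)\Big(1-\frac D{g(y_i)}\Big).$$

So the sum is $\theta^{-1}$ times a Riemann sum for (24), up to $o(1/\theta)$, and equals $(I+o(1))/\theta$. Since $\omega\theta^{-1}\log K=\Lambda/(1+\xi)$ and $\log K=o(\Lambda)$,

$$\log\Gamma_\alpha(P,D\log K)\ge\left(\frac{2(E_\alpha(\beta,D)-\xi)}{1+\xi}-o(1)\right)\Lambda.$$

Letting $\xi\downarrow0$ proves Lemma 1, and with it Theorem 3. ∎

### G. The claims in Remark 4

If $\alpha>1$ and $\beta=1$, then $s_a=w_a$ for every node. The stationary distribution is then uniform, so $P$ and the chain $P'$ of (17) are doubly stochastic.

For the second claim, take $T=16/15$, so that $r>16$, and carry out the construction with only the nodes at nonnegative positions. Then $d^-$ is supported on the ladder node at 0, and every node moves there with probability at least $1-r^{-1/2}>3/4$. Every row of $P$, and hence also $\pi=\pi P$, dominates $3/4$ times the uniform distribution on the states of that node. So every row of $P$, and of $P'$, is within $1/4$ of $\pi$ in total variation. The arguments of subsections D–F apply to the half chute and give half the exponent. The reduction in subsection B then yields the lower bound $\exp(\Omega(\log^2K))$. ∎
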